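\documentclass[12pt]{article}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{When does joint liability backfire in the Wu--Bayer contest? A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fine for cheating can be charged to a contestant alone or split between her and her manager. In a contest between two teams, Wu and Bayer (2025) find a critical expected fine above which splitting can only lower the cheating rate and below which it can only raise it. Their analysis assumes that the fine deters a fully liable contestant, and it sets aside equilibria in which managers randomize. Under the same conditions, this paper proves their theorem without classifying the equilibria. Each manager is paired with the contestant of the rival team, and the signs in a single identity bound the number of cheaters in each pair. One claim needs correcting: when the fine is exactly critical and is split like the prize, the cheating rate need not be $1/2$, and its extremes are $1/4$ and $3/4$. The paper also determines exactly where the theorem fails if managers may randomize.
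\end{abstract}

\section{Introduction}

A coach gains from an athlete's victory and may have a say in whether she dopes. If only the athlete is punished, the coach has no reason to hold back. A regulator can respond by charging part of the fine to the coach, but whatever is added to his penalty is taken off hers. The net effect on cheating is therefore unclear.

\citet{wb} study this trade-off in a contest between two teams, each made up of a contestant and a manager. They consider fines that deter a contestant who pays in full, and equilibria in which managers do not randomize. Their main theorem identifies a critical expected fine. Above it, no division of the fine produces more cheating than individual liability, and some division produces less. Below it, both comparisons are reversed. They reach this conclusion by deriving a threshold for each role, listing the equilibria in six parameter regions, and working out which regions are compatible with a given fine.

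This paper gives a proof that needs neither the thresholds nor the list. Under individual liability, two of the four players want to cheat. To compare any other regime with this benchmark, group each manager with the contestant of the \emph{other} team. If the fine is below the critical level, an honest manager always faces a cheating contestant, so each pair contains at least one cheater. If it is above, a cheating manager always faces an honest contestant, so each pair contains at most one. Both facts are read off the same identity. The strict comparisons come from one explicit rule, which splits the fine like the prize.

The argument establishes every assertion of the original theorem except one, which is false. At the critical fine, the cheating rate is said to equal $1/2$ for all divisions of the fine. This fails for exactly one division, and I give the correct values there.

\section{Literature Review}

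The economics of doping treats cheating as a strategic choice of competitors; see \citet{ber} and \citet{ryv}. The contest used here is a biased version of that of \citet{tul}. Its solution is standard: \citet{baik} studies efforts with two asymmetric players, and \citet{hn} study the resulting payoffs.

A separate literature asks who within an organization should be sanctioned. That the division of a sanction drops out of the joint payoff of principal and agent is a familiar idea in the analysis of vicarious liability \citep{kor,syk}. The division can still matter for behavior, as \citet{cs} show for corporate tax evasion. The identity below uses the same cancellation.

The closest work is \citet{wb}, which contains the only earlier proof of the theorem that I know. The model, the theorem and the continuation payoffs are theirs. So are the observation that a manager's incentive is independent of the rival team and the attention to proportional sharing, which they use in their experiment. Their appendix also eliminates the liability share, by combining two threshold inequalities after the equilibria have been listed. What is added here is the pairing across teams, which makes the list unnecessary, and the treatment of indifferent managers. None of their lemmas or propositions is assumed.

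Section \ref{model} sets out the model, proves the pairing bound and states the Theorem, whose proof is completed in the appendix. Section \ref{robust}, which that proof does not use, allows managers to randomize. Section \ref{concl} concludes.

\section{Theoretical model}\label{model}

Teams $1$ and $2$ each have a manager and a contestant. Throughout, $i$ and $j$ denote different teams. First, the four players independently state whether they want their team to cheat. Write $m_i$ and $c_i$ for the probabilities with which the manager and the contestant of team $i$ opt for cheating. For each team, an independent fair coin selects the member whose choice becomes the team's decision $d_i\in\{0,1\}$. Team $i$ thus cheats with probability $(m_i+c_i)/2$, and the average cheating rate is
\[
\bar p=\frac{m_1+c_1+m_2+c_2}{4}.
\]

The contestants then observe $(d_1,d_2)$ and simultaneously choose efforts $e_1,e_2\geq0$. Let $\theta_i=\delta>1$ if $d_i=1$ and $\theta_i=1$ otherwise. Team $i$ obtains the share
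\[
S_i=\frac{\theta_ie_i}{\theta_1e_1+\theta_2e_2}
\]
of a unit prize. If both efforts are zero, its share is $s_i:=\theta_i/(\theta_1+\theta_2)$.

A cheating team is caught with probability $p$ and then pays a fine $f$. The contestant keeps the fraction $r\in(0,1)$ of the team's prize and pays the fraction $\eta\in[0,1]$ of its fine, so $\eta=1$ is individual liability. Expected payoffs are
\[
\pi_{ci}=rS_i-e_i-\eta\, pf\,d_i,\qquad
\pi_{mi}=(1-r)S_i-(1-\eta)\,pf\,d_i .
\]
In an equilibrium, efforts form a Nash equilibrium after every $(d_1,d_2)$, and the first-stage choices form a Nash equilibrium given these efforts.

\subsection{Optimal efforts}

The effort stage matters only through the shares and the net revenues that it produces.

\begin{lem}\label{effort}
After any $(d_1,d_2)$ the effort stage has a unique equilibrium. In it, $S_i=s_i$ and $rS_i-e_i=rs_i^2$.
\end{lem}

\begin{proof}
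There is no best response to zero effort, since $rS_i-e_i$ then approaches its supremum $r$ as $e_i\downarrow0$ without attaining it. Against any other effort, pure or mixed, the payoff is strictly concave in $e_i\ge0$. Equilibrium efforts are therefore pure and positive, and are characterized by the first-order conditions. As $\partial S_i/\partial e_i=S_1S_2/e_i$, these read $e_1=rS_1S_2=e_2$. Equal efforts give $S_i=s_i$, so the unique solution is $e_1=e_2=rs_1s_2$. Finally, $rs_i-rs_is_j=rs_i^2$.
\end{proof}

\subsection{The cheating decisions}

Both roles' incentives can be expressed through one number.

\begin{defn}
The \emph{share gain} from cheating is
\[
g:=\frac{\delta}{1+\delta}-\frac12=\frac{\delta-1}{2(1+\delta)}>0 .
\]
\end{defn}

With this notation $s_i=\frac12+g(d_i-d_j)$. Switching $d_i$ from $0$ to $1$ thus raises $s_i$ by $g$ and raises $s_i^2$ by $g+g^2(1-2d_j)$. The expectation of $2d_j$ is $m_j+c_j$. By Lemma \ref{effort}, the expected gains from having one's own team cheat are
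\begin{align}
M&=(1-r)g-(1-\eta)\,pf &&\text{for either manager,}\label{M}\\
C_i&=rg-\eta\,pf+rg^2(1-m_j-c_j) &&\text{for contestant } i.\label{C}
\end{align}
A player's choice is implemented half of the time, so the player's payoff is affine in the own cheating probability, with slope equal to half the gain. Hence $(m_1,c_1;m_2,c_2)$ is an equilibrium if and only if \emph{each player with a positive gain cheats with probability one and each player with a negative gain cheats with probability zero.}

\subsection{Equilibria}

Like \citet[Section 3.4]{wb}, I leave out equilibria in which a manager randomizes. Except in Section \ref{robust}, then, $m_1,m_2\in\{0,1\}$. This is automatic unless $M=0$. Contestants may randomize, and no symmetry is imposed.

Adding (\ref{M}) and (\ref{C}) cancels $\eta$ and gives the identity on which the proof rests:
\begin{equation}\label{key}
C_i=(g-pf)+(-M)+rg^2(1-m_j-c_j).
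\end{equation}
The size of the fine determines the sign of the first term. The choice of manager $j$ gives a weak sign to both of the others: it reveals something about $M$, and it fixes the side of one half on which his team's cheating probability lies. This is the reason for pairing him with contestant $i$.

\begin{prop}\label{pair}
Suppose that $(\eta,pf)\neq(r,g)$. In every equilibrium with $m_1,m_2\in\{0,1\}$, and for both choices of $(i,j)$,
\[
pf\le g\ \Rightarrow\ m_j+c_i\ge1,\qquad\qquad
pf\ge g\ \Rightarrow\ m_j+c_i\le1 .
\]
\end{prop}

\begin{proof}
The first two terms in (\ref{key}) are not both zero, because $pf=g$ gives $M=(\eta-r)g$. If $pf\le g$ and $m_j=0$, then $M\le0$ and all three terms are nonnegative, so $C_i>0$ and $c_i=1$. If $pf\ge g$ and $m_j=1$, then $M\ge0$ and all three terms are nonpositive, so $C_i<0$ and $c_i=0$. For the other value of $m_j$, each claim is trivial.
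\end{proof}

\subsection{The impact of liability and expected fines on cheating}

Let $\bar p_l(\eta,pf)$ and $\bar p_h(\eta,pf)$ be the lowest and the highest equilibrium cheating rate.\footnote{Both exist. Since $M$ is a constant, an equilibrium is obtained by giving each manager an optimal pure action and letting the contestants play a Nash equilibrium of the remaining $2\times2$ game. The equilibrium set is compact, being defined by weak inequalities between continuous functions on $(\{0,1\}\times[0,1])^2$.} The two pairs in Proposition \ref{pair} cover all four players, so the Proposition compares these rates with $1/2$. This leads to the theorem of \citet{wb}, stated here with a correction to part 2.

\begin{theorem}
Let $\delta>1$, $r\in(0,1)$ and $pf>rg$, where $g=\frac{\delta-1}{2(1+\delta)}$. Among equilibria in which managers do not randomize, $\bar p_l(1,pf)=\bar p_h(1,pf)=1/2$, and the following hold.
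\begin{enumerate}
\item If $pf<g$, then $\bar p_l(\eta,pf)\ge\bar p_h(1,pf)$ for all $\eta\in[0,1]$, with strict inequality at $\eta=r$.
\item If $pf=g$, then $\bar p_l(\eta,pf)=\bar p_h(\eta,pf)=1/2$ for all $\eta\in[0,1]\setminus\{r\}$, whereas $\bar p_l(r,pf)=1/4$ and $\bar p_h(r,pf)=3/4$.
\item If $pf>g$, then $\bar p_h(\eta,pf)\le\bar p_l(1,pf)$ for all $\eta\in[0,1]$, with strict inequality at $\eta=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The remaining steps are in Appendix \ref{app}.
\end{proof}

The critical fine has a simple meaning. Against a rival team that cheats half of the time, cheating is worth $rg$ to the contestant and $(1-r)g$ to the manager before fines. Deterring both takes an expected fine of $g$ in total. A smaller fine leaves at least one role tempted however it is divided, and a larger one deters at least one. Under the proportional rule $\eta=r$, both roles are tempted in the first case and both are deterred in the second.

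In the original statement, part 2 includes $\eta=r$. At that point, however, the managers are indifferent, and so is a contestant whose rival team cheats half of the time. The pure profile $(1,1;1,0)$ is then an equilibrium with $\bar p=3/4$. This profile also appears in the equilibrium list of \citet[Proposition 3, case 2]{wb}, so the discrepancy does not come from a different notion of equilibrium.

\section{Is the Theorem robust to randomizing managers?}\label{robust}

A manager can randomize only if $M=0$, which happens at the single share $\hat\eta=1-(1-r)g/(pf)$. Identity (\ref{key}) also settles this case.

\begin{prop}\label{tie}
Suppose that $M=0$, allow all four players to randomize, and put $t=(g-pf)/(rg^2)$. If $t\ge0$, the lowest equilibrium cheating rate is $\min\{2,1+t\}/4$. If $t\le0$, the highest is $\max\{2,3+t\}/4$.
\end{prop}

\begin{proof}
The managers are indifferent, and $C_i=rg^2(1+t-m_j-c_j)$. Let $t\ge0$. Either $c_1=c_2=1$, so that $4\bar p\ge2$, or some $C_i\le0$, so that $4\bar p\ge m_j+c_j\ge1+t$. The bound is attained by the equilibrium $(t,1;0,0)$ if $t\le1$ and by $(0,1;0,1)$ if $t>1$. For the second claim, replace every probability by its complement and $t$ by $-t$. This reverses the sign of each $C_i$, preserves the equilibrium conditions, and turns $\bar p$ into $1-\bar p$.
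\end{proof}

The benchmark and the strict comparisons in the Theorem concern parameters with $M\ne0$, so they are unaffected. By Proposition \ref{tie}, the Theorem therefore holds for \emph{all} equilibria, except when
\[
\eta=\hat\eta\quad\text{and}\quad 0<|pf-g|<rg^2 .
\]
In that case the weak inequality of part 1 or part 3 fails.

For an example, take $\delta=2$, $r=2/3$, $pf=11/72$ and $\eta=7/11$. Then $g=1/6$, $M=0$ and $t=3/4$, and $(3/4,1;0,0)$ is an equilibrium with $\bar p=7/16$. Every equilibrium with nonrandomizing managers has $\bar p\ge1/2$. Thus, contrary to a remark in \citet[Section 3.4]{wb}, the omitted equilibria can have cheating rates outside the range of those retained. Managers are not indifferent in any of the treatments of their experiment.

\section{Conclusion}\label{concl}

The comparison of liability regimes in the Wu--Bayer contest does not require knowing what the equilibria are. Suppose that managers do not randomize and that the fine deters a fully liable contestant. Away from the critical fine, the sign of $g-pf$ then decides whether each manager and the opposing contestant include at least or at most one cheater, and with it the direction in which joint liability can move the cheating rate. Both qualifications found here, the correction at the critical fine and the need to exclude randomizing managers, arise only when the managers are exactly indifferent.

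\appendix
\section{Proof of the Theorem}\label{app}

\begin{proof}
\emph{Benchmark.} At $\eta=1$ we have $M=(1-r)g>0$, so $m_1=m_2=1$. Then $C_i\le rg-pf<0$, so $c_1=c_2=0$ and $\bar p=1/2$.

\emph{Weak comparisons.} Let $(\eta,pf)\ne(r,g)$. Since $4\bar p=(m_1+c_2)+(m_2+c_1)$, Proposition \ref{pair} gives $\bar p\ge1/2$ if $pf\le g$ and $\bar p\le1/2$ if $pf\ge g$. This proves the weak inequalities in parts 1 and 3, and part 2 for $\eta\ne r$.

\emph{Strict comparisons.} Let $\eta=r$, so that $M=(1-r)(g-pf)$. If $pf<g$, both managers cheat. Then $\bar p=1/2$ would require $c_1=c_2=0$, which is not an equilibrium because it gives $C_i=r(g-pf)>0$. If $pf>g$, neither manager cheats. Then $\bar p=1/2$ would require $c_1=c_2=1$, which is not an equilibrium because it gives $C_i=r(g-pf)<0$. This completes parts 1 and 3.

\emph{The corrected point.} At $(\eta,pf)=(r,g)$ we have $M=0$ and $C_i=rg^2(1-m_j-c_j)$. If $\bar p>1/2$, some team has $m_j+c_j>1$, so $c_i=0$ and $\bar p\le3/4$. If $\bar p<1/2$, some team has $m_j+c_j<1$, so $c_i=1$ and $\bar p\ge1/4$. The equilibria $(1,1;1,0)$ and $(0,1;0,0)$ attain these bounds.
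\end{proof}

\begin{thebibliography}{9}

\bibitem[Baik(1994)]{baik}
Baik, K.~H. (1994). Effort levels in contests with two asymmetric players. \emph{Southern Economic Journal} 61, 367--378.

\bibitem[Berentsen(2002)]{ber}
Berentsen, A. (2002). The economics of doping. \emph{European Journal of Political Economy} 18, 109--127.

\bibitem[Crocker and Slemrod(2005)]{cs}
Crocker, K.~J. and J.~Slemrod (2005). Corporate tax evasion with agency costs. \emph{Journal of Public Economics} 89, 1593--1610.

\bibitem[H\"afner and N\"oldeke(2016)]{hn}
H\"afner, S. and G.~N\"oldeke (2016). Payoff shares in two-player contests. \emph{Games} 7(3), 25.

\bibitem[Kornhauser(1982)]{kor}
Kornhauser, L.~A. (1982). An economic analysis of the choice between enterprise and personal liability for accidents. \emph{California Law Review} 70, 1345--1392.

\bibitem[Ryvkin(2013)]{ryv}
Ryvkin, D. (2013). Contests with doping. \emph{Journal of Sports Economics} 14, 253--275.

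\bibitem[Sykes(1984)]{syk}
Sykes, A.~O. (1984). The economics of vicarious liability. \emph{Yale Law Journal} 93, 1231--1280.

\bibitem[Tullock(1980)]{tul}
Tullock, G. (1980). Efficient rent seeking. In J.~M. Buchanan, R.~D. Tollison, and G.~Tullock (Eds.), \emph{Toward a Theory of the Rent-Seeking Society}, pp.~97--112. Texas A\&M University Press.

\bibitem[Wu and Bayer(2025)]{wb}
Wu, Q. and R.-C. Bayer (2025). Does joint liability reduce cheating in contests with agency problems? Theory and experimental evidence. arXiv:2511.21090.

\end{thebibliography}

\end{document}
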